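# Optimal silence sets save at most six percent of the mean square error of super-level intervals, for scalar log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling of a scalar log-concave random variable that is transmitted only when it falls outside a silence set of prescribed probability. Rabi, Wu, Singh and Johansson observed on three densities that a super-level interval is nearly optimal for mean square estimation. We show that, for every such density and every sampling rate, no silence set saves more than 6% of the distortion of the super-level interval. An explicit example saves more than 5.8%. The exact worst case is the worst case over unbalanced Laplace densities. We also show that $n$ runs of the centering algorithm, started from the super-level interval, leave a relative excess distortion of at most $1/(4n)$. The order $1/n$ cannot be improved at any silence probability up to 0.9.

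## I. Introduction

A sensor observes a random variable $X$ and may report it to a distant estimator. To save energy, it stays silent whenever $X$ lies in an agreed *silence set*, which must have probability at least $\eta$. On hearing nothing, the estimator uses the conditional mean of $X$ over that set. The distortion is then the conditional variance.

A simple design is to stay silent where the density is highest. This gives the *super-level interval*, the shortest interval of probability $\eta$. It is not optimal in general, and we ask how much a better design can gain.

### A. Previous results

Rabi, Wu, Singh and Johansson [1] proved that a scalar log-concave density has an essentially unique optimal silence interval. They approach it by the centering iteration, which they take from Molin and Hirche [2]. They also computed the performance of super-level intervals for three asymmetric densities, found it close to optimal, and suggested refining these intervals by a couple of centering runs. Finally, they conjectured that centering converges fast for every log-concave density. They prove no bound on the loss of super-level intervals, and we know of none elsewhere.

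The same two intervals occur in robust statistics. The shortest interval and the interval of least variance define Rousseeuw's least median of squares and least trimmed squares estimates of location [3].

Extremal problems for log-concave laws are often reduced to piecewise exponential densities, by localization [4], [5] or by counting sign changes [6]. Melbourne, Roysdon, Tang and Tkocz [7] reduce a comparison of moments to two-sided exponentials and then optimize over that family. We follow the same plan. Grechuk and Zabarankin [8] use crossings of quantile functions to compare variances. Our problem involves a ratio of variances on two different intervals, both of which depend on the density, and it needs a comparison lemma of its own.

### B. Our results

All the results below are for scalar log-concave densities and the mean square error.

In Section II we show that some optimal interval contains all but a fraction $1/(6\sqrt3)\approx 0.096$ of the mass of the super-level interval. This constant is sharp.

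In Section III we show that, at every silence probability, the worst case for the super-level interval is found among truncated unbalanced Laplace densities. So one of the three shapes tested in [1] is in fact the extremal one.

Section IV contains the main result. The supremum $\Gamma$ of the fraction of distortion that can be saved over the super-level interval satisfies
$$0.058<\Gamma\le 0.06 .$$

In Section V we show that the worst-case excess left after $n$ centering runs from the super-level interval has order exactly $1/n$, for each $\eta\le0.9$. We also give fixed densities on which centering converges only polynomially from every non-optimal interval of mass $\eta$. Thus the conjecture of [1] fails if "fast" is read as "geometric".

## II. The optimal interval lies close to the super-level interval

**Problem 1.** Let $X$ have a log-concave density $p$ on $\mathbb R$, and let $0<\eta<1$. Minimize $\operatorname{Var}(X\mid X\in\mathscr A)$ over measurable sets $\mathscr A$ with $\mathbb P[X\in\mathscr A]\ge\eta$. Denote the minimum by $V^*$.

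**Definition 1.** An interval $\mathscr S$ of probability $\eta$ is a *super-level interval* if, for some $\lambda>0$, we have $p\ge\lambda$ almost everywhere on $\mathscr S$ and $p\le\lambda$ almost everywhere off it. Put $V_0=\operatorname{Var}(X\mid X\in\mathscr S)$. The *saving* is $1-V^*/V_0$, and $\Gamma$ is its supremum over $p$, $\eta$ and $\mathscr S$.

We identify sets that differ by probability zero. The *centering* of a feasible set with conditional mean $m$ is the interval of probability $\eta$ that is symmetric about $m$. Centering makes the conditional law of $|X-m|$ stochastically smaller, so it cannot increase the distortion. Hence, as in [1], it suffices to consider intervals of probability $\eta$.

### A. Sliding intervals in quantile coordinates

Let $Q$ be the quantile function of $X$, and put $h=p\circ Q$ and $q=Q'=1/h$. Since $h'=(\log p)'\circ Q$, log-concave densities correspond, up to translation, exactly to positive concave functions $h$ on $(0,1)$; see Bobkov [9]. It follows that $q$ is convex and that $q(u)=O(1/\min\{u,1-u\})$.

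For $0\le s\le1-\eta$, *window* $s$ is the interval from $Q(s)$ to $Q(s+\eta)$. Let $c(s)$ be its midpoint, $m(s)$ its conditional mean and $V(s)$ its conditional variance. Then
$$V(s)=\frac1{2\eta^2}\int_0^\eta\!\!\int_0^\eta\big(Q(s+u)-Q(s+v)\big)^2\,du\,dv. \tag{1}$$
So $V$ is continuous in $s$, and is a strictly increasing functional of $q(s+\cdot)$ on $(0,\eta)$.

Let $B$ have density $6v(1-v)$ on $[0,1]$, and let $F_B(v)=3v^2-2v^3$ be its distribution function.

**Lemma 1.** For $0<s<1-\eta$,
$$m'=\frac{Q(s+\eta)-Q(s)}{\eta},\qquad V'=2(c-m)m',\qquad c-m=\frac{\eta^2}{12}\,\mathbb E\,q'(s+\eta B).$$
In particular, $c-m$ is non-decreasing.

*Proof.* The first two formulas follow by differentiating the conditional moments. The third is the error formula of the trapezoidal rule,
$$\tfrac12\big(f(0)+f(1)\big)-\int_0^1f=\tfrac12\int_0^1v(1-v)f''(v)\,dv,$$
applied to $f(v)=Q(s+\eta v)$. Finally, $q'$ is non-decreasing. ∎

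The monotonicity of $c-m$ is the comparison of speeds proved in [1]. It shows that the minimizers of $V$ form an interval.

Let $s_0$ be the super-level window. If it is not optimal, we reflect $X$ if necessary so that the minimizers lie to its right, and call the smallest one $s^*$. Then:

- $c<m$ on $(s_0,s^*)$, and $c(s^*)=m(s^*)$ unless $s^*=1-\eta$;
- $h(s_0+\eta)=\lambda\le h(s_0)$, with equality if $s_0>0$. Here $h(0)$ means the limit from the right.

### B. The sharp overlap

Put $\zeta=1/(6\sqrt3)$. This is the maximum of $F_B(v)-v$ on $[0,1]$, attained at $v_0=\frac12+\frac{\sqrt3}6$.

**Example 1.** Fix $\eta\le0.9$, so that $\zeta\eta<1-\eta$. Let $a=v_0+\zeta=F_B(v_0)$. For small $\varepsilon>0$, define a density by
$$h(u)=1+\varepsilon\min\{(1-a)u/\eta,\ a(1-u/\eta)\}.$$
Its super-level window is $s_0=0$. By Lemma 1, uniformly for $0\le w\le\zeta$,
$$(m-c)(\eta w)=\frac{\varepsilon\eta}{12}\,g(w)+O(\varepsilon^2),\qquad g(w)=F_B(a-w)-a. \tag{2}$$
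On $[0,\zeta]$ the function $g$ is concave and strictly decreasing, and $g(\zeta)=0$.

**Theorem 1.** In Problem 1, for every super-level interval $\mathscr S$ there is an optimal interval $\mathscr S^*$ with $\mathbb P[X\in\mathscr S\setminus\mathscr S^*]\le\zeta\eta$. For each $\eta\le0.9$, the constant $\zeta$ cannot be lowered.

*Proof.* Assume that $\mathscr S$ is not optimal, and suppose that $s=s_0+\zeta\eta<s^*$. By the definition of $\zeta$, the variable $\zeta+B$ is stochastically larger than a uniform variable on $[0,1]$. Since $q'$ is non-decreasing,
$$\mathbb E\,q'(s+\eta B)\ \ge\ \frac{q(s_0+\eta)-q(s_0)}{\eta}\ \ge\ 0 .$$
Thus $c(s)\ge m(s)$, a contradiction. Hence $s^*-s_0\le\zeta\eta$.

In Example 1, equation (2) shows that $s^*/\eta\to\zeta$ as $\varepsilon\to0$. ∎

## III. Unbalanced Laplace densities are the worst case

Up to translation, scaling and reflection, an unbalanced Laplace density is
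$$p(x)=\begin{cases}e^{x/\alpha},&x\le0,\\ e^{-x/\beta},&x\ge0,\end{cases}\qquad \alpha=\frac{1+\delta}2,\quad\beta=\frac{1-\delta}2,\quad 0\le\delta<1. \tag{3}$$
A *truncated* one is obtained by conditioning on an interval.

We shall stretch the left part of a distribution and compress its right part, while keeping the variance of one window fixed. The next lemma says that this cannot increase the variance of any later window.

**Lemma 2.** Let $Q,\widetilde Q$ be the quantile functions of two log-concave densities. Let $s_0<s_1\le1-\eta$ and $s_0<u^*<s_0+\eta$. Suppose that $\tilde q\ge q$ on $(s_0,u^*)$ and $\tilde q\le q$ on $(u^*,1)$. If $\widetilde V(s_0)=V(s_0)$, then $\widetilde V(s_1)\le V(s_1)$.

*Proof.* Put $D=\widetilde Q-Q$ and $R=\widetilde Q+Q$. For $i=0,1$, let $r_i$ be the average of $R$ over $(s_i,s_i+\eta)$, and define
$$K_i(u)=\int_{s_i}^u\big(r_i-R(v)\big)\,dv$$
on that interval, with $K_i=0$ elsewhere. Since $R$ is strictly increasing, $K_i$ is positive inside the interval and vanishes at its ends.

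The difference of the two variances is the covariance of $D$ and $R$. Integration by parts therefore gives
$$\eta\big(\widetilde V(s_i)-V(s_i)\big)=\int D'K_i. \tag{4}$$
The boundary terms vanish because $Q$ and $\widetilde Q$ grow at most logarithmically.

If $u^*\le s_1$, then $D'K_1\le0$ and we are done. Otherwise put
$$\kappa=K_0(u^*)/K_1(u^*)>0,\qquad w=K_0-\kappa K_1 .$$
On the overlap $[s_1,s_0+\eta]$, the derivative $w'=r_0-\kappa r_1+(\kappa-1)R$ is monotone, so $w$ is convex or concave there. It is positive at $s_1$, zero at $u^*$, and negative at $s_0+\eta$. Hence $w\ge0$ to the left of $u^*$ and $w\le0$ to the right. The same signs clearly hold outside the overlap.

Thus $D'w\ge0$ everywhere, and $\kappa\int D'K_1\le\int D'K_0=0$. ∎

**Theorem 2.** For every scalar log-concave density, every $\eta\in(0,1)$ and every super-level interval, some truncated unbalanced Laplace density has at least as large a saving at the same $\eta$. Consequently $\Gamma$ is the supremum of the saving over the densities (3) and all $\eta\in(0,1)$.

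*Proof.* We may assume that $s_0$ is not optimal. By (1), this excludes two cases:

(i) $h\le\lambda$ everywhere;

(ii) $s_0=0$ and $h$ is non-increasing.

Put $I=(s_0,s_0+\eta)$, and let $\ell\ge h$ be a supporting line of $h$ at $s_0+\eta$. Since $h\ge\lambda=\ell(s_0+\eta)$ on $I$, its slope is at most zero. As (i) is excluded, the slope is negative and $h>\lambda$ somewhere on $I$. Also $h$ is not identical to $\ell$ on $I$. Otherwise we would have $h(s_0)>\lambda$, hence $s_0=0$, and we would be in case (ii).

For $\sigma\ge0$ put
$$\ell_\sigma(u)=\lambda+\sigma(u-s_0),\qquad h_\sigma=\min\{\ell_\sigma,\ell\}.$$
On $I$, the function $h_\sigma$ increases from the constant $\lambda$ to $\ell$ as $\sigma$ goes from $0$ to $\infty$. The variance that it gives to window $s_0$ is continuous in $\sigma$. By (1), it starts above $V_0$ and has a limit below $V_0$. Fix $\sigma>0$ at which it equals $V_0$, and write $\tilde h=h_\sigma$.

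The concave function $h-\ell_\sigma$ is non-negative at $s_0$ and negative at $s_0+\eta$. So there is $u^*\in[s_0,s_0+\eta)$ such that it is non-negative on $[s_0,u^*]$ and negative on $(u^*,1)$. Hence
$$\tilde h\le h\ \text{ on }(s_0,u^*),\qquad \tilde h\ge h\ \text{ on }(u^*,1).$$

If $u^*=s_0$, equality of the variances would force $h=\tilde h=\ell$ on $I$, which we have excluded. So $u^*>s_0$. If $s_0>0$, then $h-\ell_\sigma$ vanishes at $s_0$, and its concavity gives $\tilde h\ge h$ on $(0,s_0)$.

Thus $\tilde h$ is positive and concave on $(0,1)$. It has one rising and one falling affine piece, so it defines a truncated unbalanced Laplace density. It equals $\lambda$ at both ends of $I$, so window $s_0$ is its super-level interval. Lemma 2 gives $\widetilde V(s^*)\le V^*$, which proves the first claim.

Now remove the truncation. The two intervals keep their conditional variances and still have equal probabilities, and the first is still a super-level interval. This proves the second claim. ∎

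Theorem 2 gives an explicit formula for $\Gamma$. Put
$$J_1(u)=1-(1+u)e^{-u},\qquad J_2(u)=2J_1(u)-u^2e^{-u}.$$
Under (3), the interval $[-\alpha u,\beta v]$ has probability $\eta=1-\alpha e^{-u}-\beta e^{-v}$ and conditional variance
$$\mathcal V(u,v)=\frac{\alpha^3J_2(u)+\beta^3J_2(v)}{\eta}-\left(\frac{\alpha^2J_1(u)-\beta^2J_1(v)}{\eta}\right)^2. \tag{5}$$
The super-level intervals are those with $u=v$. As we check at the start of the proof of Lemma 5, the optimal interval is bounded and contains $0$. Hence
$$\Gamma=1-\inf\frac{\mathcal V(u,v)}{\mathcal V(t,t)},\qquad e^{-t}=\alpha e^{-u}+\beta e^{-v}, \tag{6}$$
where the infimum is over $0\le\delta<1$ and $u,v>0$.

## IV. The largest saving lies between 5.8 and 6 percent

We now bound (6). The only numerical inputs are values of elementary functions at the points listed.

We use the following *three-point rule*. If a convex function takes the values $f_1,f_2,f_3$ at three equally spaced points, and $f_2$ is the smallest, then the function is everywhere at least $2f_2-\max\{f_1,f_3\}$. This follows by extending the two chords.

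### A. The variance of the super-level interval

Consider the density (3) and the interval $[-\alpha t,\beta t]$, so that $\eta=1-e^{-t}$. Define
$$k=\frac t{e^t-1},\qquad \mu=1-k,\qquad \omega=\frac t2-\mu,$$
$$\gamma=\frac\omega\mu,\qquad L=\frac{2\omega}t=\frac\gamma{1+\gamma},\qquad N=\frac{\mu^2}{k\omega}-3 .$$

Let $Z$ be a standard exponential variable conditioned on $[0,t]$. Then $\mathbb EZ=\mu$ and $\mathbb EZ^2=2\mu^2-2k\omega$. In particular $\operatorname{Var}Z=k\omega(N+1)$, so $N>-1$.

Given silence, $X$ is distributed as $-\alpha Z$ with probability $\alpha$, and as $\beta Z$ with probability $\beta$. So its conditional mean is $-\delta\mu$, and
$$V_0=\frac{1+3\delta^2}{4}\,\mathbb EZ^2-\delta^2\mu^2=k\omega\Big(1+\frac{(1+\delta^2)N}2\Big). \tag{7}$$

**Lemma 3.** For all $t>0$:

(a) $\gamma\le t/2$ and $L\le t/6$;

(b) $\mu^2\le1.05\,\gamma$;

(c) $N\ge2.72\,\gamma(1+\gamma)$.

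*Proof.* Put $x=t/2$, so that $\omega=x\coth x-1$. Successive convergents of Lambert's continued fraction give
$$\frac{x^2}{3+x^2/5}\le\omega\le\frac{x^2}3. \tag{8}$$

(a) The bound on $L$ follows from (8). Since $e^t-1\ge t+t^2/2$, we have $\mu\ge t/(2+t)$. Hence $\gamma=t/(2\mu)-1\le t/2$.

(b) If $x\ge2$, then $\omega>1>\mu$ and the claim is immediate. For $x\le2$, (8) gives
$$\frac{\mu^2}\gamma=\frac{(x-\omega)^3}\omega\le\frac{x(15-5x+x^2)^3}{5(15+x^2)^2}.$$
The derivative of the right side has the sign of $225-300x+60x^2+3x^4$. This convex polynomial is positive at $0.93$, and negative at $0.932$ and at $2$. So the maximum lies in $[0.93,0.932]$, where the right side is at most
$$\frac{0.932\,(11.2149)^3}{5\,(15.8649)^2}<1.05 .$$

(c) Write $\partial=t\,d/dt$. Direct differentiation gives
$$\partial\mu=-\partial k=k\mu(1+2\gamma),\qquad \partial\log\omega=1+k(N+1).$$
Using $1=k+k\gamma(N+3)$ and $N+3=\mu/(k\gamma)$, we get
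$$\partial\log\gamma=k(1+\gamma)(N+1),\qquad \partial\log(N+3)=k\big[4\gamma+6\gamma^2-(1-2\gamma^2)N\big].$$
So $\gamma$ increases with $t$, and both $\gamma$ and $N$ tend to $0$ as $t\to0$. As a function of $\gamma$, $N$ satisfies
$$\gamma N'=\Phi(\gamma,N):=\frac{(N+3)\big[4\gamma+6\gamma^2-(1-2\gamma^2)N\big]}{(1+\gamma)(N+1)} .$$

Let $P=3\gamma+1.8\gamma^2+0.6\gamma^3+0.3\gamma^4$. Expansion gives the exact identity
$$\Phi(\gamma,P)-\gamma P'=\frac{\gamma^4(1.38+1.26\gamma+1.62\gamma^2+1.98\gamma^3+1.17\gamma^4+0.36\gamma^5+0.18\gamma^6)}{(1+\gamma)(P+1)} .$$
This is positive, so $N-P$ has a positive derivative at each of its zeros. If $N<P$ at some $\gamma_0$, it follows that $N<P$ on all of $(0,\gamma_0]$.

The derivative of $\Phi$ in its second argument is $-3$ at the origin. For small $\gamma$ we would therefore have
$$\gamma(N-P)'>\Phi(\gamma,N)-\Phi(\gamma,P)>0 .$$
A negative function cannot increase from the limit $0$. Hence $N\ge P$.

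Finally,
$$P/\gamma-2.72(1+\gamma)=0.3\gamma(\gamma-\tfrac12)^2+(0.9\gamma^2-0.995\gamma+0.28),$$
and the last quadratic has a negative discriminant. ∎

### B. The gain from sliding

**Lemma 4.** For $0<\theta<1$, let
$$A(\theta)=\int_0^\theta\frac{(\theta-z)z}{1-z}\,dz=\theta-\frac{\theta^2}2+(1-\theta)\log(1-\theta).$$
Then $A(\theta)\ge\frac49\theta^5$ and $A(\theta)\ge\frac38\theta^4$.

*Proof.* Since $A=\sum_{j\ge3}\theta^j/(j(j-1))$, both $A/\theta^5$ and $A/\theta^4$ are convex. Their rounded values are:

| Function | Points | Values |
|---|---|---|
| $A/\theta^5$ | $0.90,\ 0.92,\ 0.94$ | $0.44834,\ 0.44720,\ 0.44883$ |
| $A/\theta^4$ | $0.75,\ 0.80,\ 0.85$ | $0.38614,\ 0.38602,\ 0.39115$ |

The three-point rule gives the lower bounds $0.445$ and $0.380$. ∎

**Lemma 5.** For the density (3) with $\delta>0$, there is $y>0$ such that
$$\frac{V_0-V^*}{k\omega}\le2\delta y-\frac{y^2}\gamma-Ky^5,$$
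where
$$K=\frac{4\tau(1+\beta/4)}{9\,\omega\beta^3},\qquad \tau=\min\Big\{1-L,\ \frac{11}{12(1+L)}\Big\}.$$

*Proof.* **Step 1: the sliding interval.** At the super-level window, $c-m=-\delta\omega<0$, so the optimum lies to its right. Write $s^*-s_0=e^{-t}y$. We have $y<\beta$, because $c\to\infty$ at the last window. By Theorem 1, $e^{-t}y\le\zeta\eta<\alpha\eta$, so the left end never reaches the mode.

For $0\le z\le y$, window $s_0+e^{-t}z$ is therefore $[-\alpha t+\varphi,\ \beta t+\psi]$, where
$$\varphi(z)=\alpha\log(1+z/\alpha),\qquad\psi(z)=-\beta\log(1-z/\beta).$$
Define
$$U=\psi-\varphi,\quad W=\psi+\varphi,\quad \Delta(z)=\int_0^zU,\quad Y=z+\frac\Delta t,\quad H=W-2Y .$$
Then
$$U'=\frac z{(\beta-z)(\alpha+z)},\qquad W'=2+(\delta+2z)U'. \tag{9}$$

The window has length $t+U$. So Lemma 1 gives $m=-\delta\mu+kY$, and on $[0,y]$,
$$2(m-c)=2\delta\omega-2\mu Y-H\ \ge\ 0. \tag{10}$$
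It also gives
$$\frac{V_0-V^*}k=\int_0^y(2\delta\omega-2\mu Y-H)\,Y'\,dz. \tag{11}$$

**Step 2: $H\ge0$ on $[0,y]$, and $y\le\delta\gamma$.** By (9), $U'(z)/z$ is increasing, so $U\le zU'/2$. Hence
$$H'=W'-2-\frac{2U}t\ge\Big(\delta+2z-\frac zt\Big)U' .$$
Thus $H\ge0$ up to $z_1=\min\{y,\delta t\}$. Now (10) and Lemma 3(a) give
$$z_1\le Y(z_1)\le\delta\gamma\le\delta t/2 .$$
So $z_1=y$, and both claims follow.

**Step 3: separating the dependence on $t$.** From here on, $\Delta$ without an argument means $\Delta(y)$. Let $\nu(dz)=(y-z)U'(z)\,dz$ on $[0,y]$. This measure has total mass $\Delta$. Its density is the symmetric function $z(y-z)$ times an increasing function, so
$$\int z\,d\nu\ge\frac{y\Delta}2. \tag{12}$$
Put $C=\int_0^y(W-2z)\,dz=\int(\delta+2z)\,d\nu$. By (12),
$$C\ge(\delta+y)\Delta,\qquad \int_0^yH\,dz=C-\frac1t\int(y-z)\,d\nu\ \ge\ C-\frac{y\Delta}{2t}.$$

In (11), use $HY'\ge H$ and $Y(y)^2\ge y^2+2y\Delta/t$. Since $2\omega/t=L$ and $2\mu/t=1-L$, we obtain
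$$\frac{V_0-V^*}k\le2\delta\omega y-\mu y^2-T, \tag{13}$$
where
$$T=C-L(\delta+y)\Delta+\Big(1-\frac1{2t}\Big)y\Delta\ \ge\ (1-L)C+\Big(1-\frac1{2t}\Big)y\Delta .$$

Let $\xi=y\Delta/C$. By Step 2, $0\le\xi\le y/(\delta+y)\le L$. A fractional linear function of $\xi$ is monotone, so
$$\frac T{C+y\Delta}\ge\frac{1-L+\big(1-\frac1{2t}\big)\xi}{1+\xi}\ge\min\Big\{1-L,\ \frac{1-L/(2t)}{1+L}\Big\}\ge\tau. \tag{14}$$
The last step uses $L\le t/6$.

**Step 4: a fifth-power bound.** Put $\theta=y/\beta$. By (9), $\int(\alpha+z)\,d\nu=\beta^2A(\theta)$. Since $\beta\le\alpha+z\le1$, the number $\rho=\Delta/(\beta A(\theta))$ lies in $[\beta,1]$. By (12) and Lemma 4,
$$
\begin{aligned}
C+y\Delta&=\beta^2A(\theta)+\int(z+y-\beta)\,d\nu\\
&\ge\beta^2A(\theta)\big(1-\rho+\tfrac32\rho\theta\big)\\
&\ge\beta^2\theta^5\big(\tfrac49(1-\rho)+\tfrac9{16}\rho\big)\ \ge\ \frac49\Big(1+\frac\beta4\Big)\frac{y^5}{\beta^3}.
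\end{aligned}
$$
Insert this and (14) into (13), and divide by $\omega$. ∎

### C. The bound, and an example that nearly meets it

**Theorem 3.** For every scalar log-concave density, every $\eta\in(0,1)$ and every super-level interval, $V^*\ge0.94\,V_0$. For the density (3) with $\alpha=6/7$, at $\eta=0.817$, we have $V^*<0.942\,V_0$. Hence
$$0.058<\Gamma\le0.06 .$$

*Proof.* **The example.** Take $e^{-t}=0.183$, $e^{-u}=0.21$ and $e^{-v}=0.021$. Both intervals have probability $0.817$, because $6(0.21)+0.021=7(0.183)$. The rounded values are:

| | $t$ | $u$ | $v$ |
|---|---|---|---|
| $J_1$ | $0.50621675$ | $0.46226397$ | $0.89787211$ |
| $J_2$ | $0.48463990$ | $0.41304745$ | $1.48232829$ |

Formula (5) gives $49\,\mathcal V(t,t)>8.7912$ and $49\,\mathcal V(u,v)<8.2813$. The ratio is less than $0.942$.

**The bound.** By Theorem 2, it suffices to treat (3). If $\delta=0$, then $c=m$ at the super-level window, which is therefore optimal. Let $\delta>0$. By (7),
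$$\frac{0.06\,V_0}{k\omega}\ge M:=0.06\sqrt{2(1+\delta^2)N}.$$
By Lemma 5, it is enough to prove that $M+y^2/\gamma+Ky^5\ge2\delta y$ for all $y>0$.

The AM–GM inequality with weights $\frac{13}{20},\frac5{20},\frac2{20}$ gives
$$M+\frac{y^2}\gamma+Ky^5\ \ge\ y\left[\Big(\frac{20M}{13}\Big)^{13}\Big(\frac4\gamma\Big)^5(10K)^2\right]^{1/20}=2\delta y\,(\Pi_0\Pi_1\Pi_2)^{1/20},$$
where
$$\Pi_0=\Big(\frac6{65}\Big)^{13}\frac{1600}{81\cdot2^{7/2}},\qquad \Pi_1=\frac{(1+\delta^2)^{13/2}(1+\beta/4)^2}{\delta^{20}\beta^6},\qquad \Pi_2=\frac{N^{13/2}\tau^2}{\gamma^5\omega^2}.$$
The factor $\Pi_1$ depends only on $\delta$, and $\Pi_2$ only on $t$. We bound the three factors in turn.

First, $\log\Pi_0>-30.42$.

Second, $\log\Pi_1$ is the sum of $\frac{13}2\log(1+\delta^2)$, $-20\log\delta$ and $2\log(1+\beta/4)-6\log\beta$. Each is convex in $\delta$ on $(0,1)$. The rounded values of $\log\Pi_1$ at $0.71,\ 0.72,\ 0.73$ are $21.1604,\ 21.1503,\ 21.1520$. The three-point rule gives $\log\Pi_1>21.13$.

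Third, Lemma 3(b) gives $\omega^2\le1.05\gamma^3$. With Lemma 3(c) and $\gamma=L/(1-L)$, this yields
$$\Pi_2\ge\frac{2.72^{13/2}}{1.05}\cdot\frac{\tau^2}{L^{3/2}(1-L)^5}.$$
The last fraction exceeds $17.5$ for both possible values of $\tau$:

- If $\tau=1-L$, it equals $(L(1-L)^2)^{-3/2}\ge(27/4)^{3/2}>17.5$.
- Otherwise it equals $(11/12)^2$ divided by $L^{3/2}(1-L)^5(1+L)^2$. This log-concave function of $L$ is largest at $L=(2\sqrt{15}-3)/17$, where it is less than $0.047$. So the fraction exceeds $17.8$.

Hence $\log\Pi_2>9.31$.

Adding the three bounds gives $\log(\Pi_0\Pi_1\Pi_2)>0.02>0$, as required. ∎

## V. Centering closes the gap slowly

Start from a super-level interval, and let $V_n$ be the distortion after $n$ runs of centering. Let $E_n(\eta)$ be the supremum of $(V_n-V^*)/V_0$ over scalar log-concave densities and their super-level intervals of probability $\eta$.

**Theorem 4.** For all $\eta\in(0,1)$ and $n\ge1$, we have $E_n(\eta)\le1/(4n)$. For each $\eta\le0.9$,
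$$\liminf_{n\to\infty}\,nE_n(\eta)\ge\frac4{243}.$$

*Proof.* Assume that $s_0$ is not optimal, and let $s_j$ be the window after $j$ runs. If $s_0\le s_j<s^*$, then $c(s_j)\le m(s_j)<m(s^*)$. There are two possibilities:

- If $m(s_j)\le c(s^*)$, then $s_{j+1}\in[s_j,s^*]$ and $c(s_{j+1})=m(s_j)$.
- Otherwise $c(s^*)<m(s^*)$, so $s^*=1-\eta$. The next run returns this last window, which is optimal.

Once optimal, the distortion stays optimal. So we may assume that the first possibility holds in each of the first $n$ runs.

**Upper bound.** With $m$ as the variable, the iteration is a proximal point method, and we adapt the usual estimate for such methods [10]. Put $d=m(s_n)-c(s_n)$. By Lemma 1, for $j<n$,
$$m(s_{j+1})-m(s_j)=(m-c)(s_{j+1})\ge d .$$
Hence $nd\le m(s_n)-m(s_0)$. Using Lemma 1 again,
$$V_n-V^*\le2d\,\big(m(s^*)-m(s_n)\big)\le\frac{\big(m(s^*)-m(s_0)\big)^2}{2n}. \tag{15}$$

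By Theorem 1, the intersection of windows $s_0$ and $s^*$ has conditional probability at least $1-\zeta$ in each. Both windows have variance at most $V_0$. By the Cauchy–Schwarz inequality, the mean over the intersection is within $\sqrt{V_0\zeta/(1-\zeta)}$ of both $m(s_0)$ and $m(s^*)$. Therefore
$$\big(m(s^*)-m(s_0)\big)^2\le\frac{4V_0}{6\sqrt3-1}<\frac{V_0}2 .$$
With (15), this proves the upper bound.

**Lower bound.** Use Example 1 with $\varepsilon=4\zeta/(n\,g(0))$, for large $n$. Here $s^*<1-\eta$. The derivatives $c'$ and $m'$ are $1+O(\varepsilon)$, and $V_0=\eta^2/12+O(\varepsilon)$.

Each run moves the midpoint by at most $(m-c)(0)$. By (2), $s_n/\eta\le\zeta/3+O(1/n)$. Lemma 1 and (2) now give
$$\frac{V_n-V^*}{V_0}\ge\frac{V(s_n)-V(\zeta\eta)}{V_0}\ge2\varepsilon\int_{\zeta/3}^{\zeta}g(w)\,dw-O(n^{-2}).$$
By concavity, $g(w)\ge g(0)(1-w/\zeta)$. So the main term is at least
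$$\frac49\,\varepsilon\,g(0)\,\zeta=\frac{16\zeta^2}{9n}=\frac4{243\,n}.\qquad∎$$

The density in this lower bound depends on $n$. For other starting intervals, one fixed density already rules out geometric convergence.

**Example 2.** Fix $\eta\in(0,1)$ and $r\ge2$, and let $h(u)=1-(1-\eta-u)_+^r$. The optimal window is the last one, on which the density is flat. For any other window $s$, put $d=1-\eta-s$. Lemma 1 gives
$$m-c\asymp\mathbb E\,(d-\eta B)_+^{r-1}\asymp d^{\,r+1},\qquad V-V^*\asymp d^{\,r+2},$$
with constants depending on $r$ and $\eta$. Since $c'$ is bounded above and away from zero, each run lowers $d$ by an amount of order $d^{\,r+1}$. It leaves $d$ positive, because $m(s)<m(1-\eta)=c(1-\eta)$.

So from any non-optimal window, $d_n\asymp n^{-1/r}$, and the excess distortion has order $n^{-1-2/r}$.

## VI. Concluding remarks

### A. Unimodality alone gives a factor of four

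For a unimodal density, let $l(u)$ be the length of a super-level interval of probability $u$. For $u\le\eta$, these intervals can be chosen nested inside $\mathscr S$, with a common point in their closures. Using that point as the estimate gives $\eta V_0\le\int_0^\eta l^2$. Any interval of probability $u$ has half-length at least $l(u)/2$, so $\eta V^*\ge\frac14\int_0^\eta l^2$. Hence $V_0\le4V^*$.

This factor is sharp. Spread mass $\eta-\varepsilon$ uniformly on a spike of width $\varepsilon^2$. Put density $1$ on a length $\varepsilon$ immediately to its right, and put the remaining mass at density $1-\varepsilon$ immediately to its left. Then $\eta V_0\sim\varepsilon^3/3$. The spike together with mass $\varepsilon/2$ from each side gives $\eta V\sim\varepsilon^3/12$. Thus log-concavity lowers the largest saving from 75% to at most 6%.

### B. No such bound holds in the plane

Let $X_1$ be uniform on $[0,1]$, and let $X_2$ be an independent centered Gaussian variable of variance $\varepsilon^2$. A super-level set has the form $[0,1]\times[-b,b]$, so its mean square Euclidean error is at least $1/12$. The set $[0,\eta]\times\mathbb R$ has error $\eta^2/12+\varepsilon^2$. The saving tends to one as $\eta$ and $\varepsilon$ tend to zero.

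### C. The remaining constants

Formula (6) characterizes $\Gamma$ exactly, but we have proved only the enclosure $(0.058,\,0.06]$ for its value. We expect the example in Theorem 3 to be very close to the maximum. In Theorem 4, the order $1/n$ is settled for $\eta\le0.9$, and the best constant remains open.
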